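# Sample Reuse Cannot Improve the Rates of Stochastic Gradient Methods for Highly Smooth or Gradient-Dominated Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to optimize a non-convex risk when the learner sees every sampled loss function in full, may reuse it freely, and has unlimited computation. The stochastic gradients have bounded variance and the dimension is unrestricted. We prove that finding an $\epsilon$-stationary point of a risk with Lipschitz gradient and Hessian takes $\tilde\Omega(\epsilon^{-3.5})$ samples. With Lipschitz derivatives up to any fixed order $p\ge2$, it takes $\tilde\Omega(\epsilon^{-3-1/p})$ samples. For $L$-smooth risks satisfying the Polyak–Łojasiewicz (PL) inequality with constant $\mu$, excess risk $\epsilon$ takes $\tilde\Omega(L\sigma^2/(\mu^2\epsilon))$ samples. PL risks are therefore statistically harder than strongly convex ones by the condition number. These bounds match the rates of one-pass methods up to logarithmic factors.

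## 1 Introduction

Given independent samples $z_1,\dots,z_n$, we wish to optimize the risk

$$F(x):=\mathbb E_z[f(x,z)],\qquad x\in\mathbb R^{D}.\tag{1}$$

There are two ways to measure the cost of this task. *Oracle complexity* counts evaluations of stochastic gradients. *Sample complexity* counts only the samples, and lets the learner do anything with the functions $f(\cdot,z_i)$. Foster et al. [10] showed that the two can be very different. For convex losses, $\tilde O(\epsilon^{-2})$ samples give a point with $\|\nabla F(x)\|\le\epsilon$, with only a logarithmic dependence on smoothness.

For non-convex risks, two structural assumptions are commonly used to obtain faster rates. The first is higher-order smoothness. With a Lipschitz Hessian, $O(\epsilon^{-3.5})$ stochastic gradients suffice [7], and with a Lipschitz $p$-th derivative, $\tilde O(\epsilon^{-3-1/p})$ suffice [13]. The second is gradient dominance. Under the PL inequality, stochastic gradient descent (SGD) has complexity $O(L\sigma^2/(\mu^2\epsilon))$ for small $\epsilon$ [14], which is optimal among first-order methods [17].

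All of these methods discard each sample after use. Oracle lower bounds do not show that this is necessary, since their hard instances hide directions that a few complete sample functions reveal. The known bounds that apply to every learner come from convex examples, and are much smaller. Can a learner that reuses its data do substantially better under either assumption?

We show that it cannot. Our contributions are the following.

- For every fixed $p\ge2$, we prove a lower bound of $\tilde\Omega(\epsilon^{-3-1/p})$ samples for finding a stationary point (Theorem 1).
- Under the global PL inequality, we prove a lower bound of $\tilde\Omega(L\sigma^2/(\mu^2\epsilon))$ samples (Theorem 2).
- We extend the latter bound to gradient dominance with any exponent $\alpha\in[1,2]$ (Corollary 1).

**Table 1.** Dimension-free sample complexity for small $\epsilon$. Both lower-bound columns concern arbitrary learners.

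| Risk | Upper bound | Lower bound from convex examples | Lower bound (ours) |
|---|---|---|---|
| Lipschitz Hessian | $O(\epsilon^{-3.5})$ [7] | $\Omega(\epsilon^{-2})$ | $\tilde\Omega(\epsilon^{-3.5})$ |
| Lipschitz $p$-th derivative | $\tilde O(\epsilon^{-3-1/p})$ [13] | $\Omega(\epsilon^{-2})$ | $\tilde\Omega(\epsilon^{-3-1/p})$ |
| PL | $O(L\sigma^2/(\mu^2\epsilon))$ [14] | $\Omega(\sigma^2/(\mu\epsilon))$ | $\tilde\Omega(L\sigma^2/(\mu^2\epsilon))$ |

### 1.1 Related work

**Oracle lower bounds:** Carmon et al. [5] constructed chain functions whose gradient stays large until every link is activated. Arjevani et al. extended them to stochastic first-order [1] and higher-order [2] oracles. Masiha, Kiyavash and Thiran [17] proved the first-order oracle counterparts of Theorem 2 and Corollary 1. We borrow the chain architecture of [5] and the idea, from [1], of placing the noise at the unfinished part of the chain.

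**Statistical guarantees:** Uniform convergence of gradients [11] and stability under gradient dominance [15] give upper bounds under additional assumptions on the individual losses or the empirical risk. Chen et al. [6] study sample reuse when every sample function is smooth. Livni [16] proves sample lower bounds for a specific algorithm, full-batch gradient descent.

**Fingerprinting and averaged observables:** Our counting argument follows the fingerprinting method [4] and its interactive versions [12, 20], in which an accurate answer identifies samples that are then made useless. Attias et al. [3] use related arguments in convex learning. We also use the fact that averages over many tensor factors nearly commute, which is familiar in mathematical physics (see [19]).

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Matrices on a space $\mathcal H$ are identified with vectors in $\mathcal H\otimes\mathcal H$. A function on a finite set is identified with the corresponding diagonal matrix. On an $r$-fold tensor power, $O^{(l)}$ denotes $O$ acting on factor $l$, and ${\rm Av}(O)=\frac1r\sum_lO^{(l)}$. Constants may depend on $p$. The notations $\tilde O$ and $\tilde\Omega$ hide logarithmic factors.

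## 2 Setup

**Assumption 1.** $F(0)-\inf F\le\Delta$, and $\nabla^jF$ is $L_j$-Lipschitz in operator norm for $j=1,\dots,p$.

**Assumption 2.** Each $f(\cdot,z)$ is differentiable. For every $x$,
$$\mathbb E\nabla f(x,z)=\nabla F(x),\qquad \mathbb E\|\nabla f(x,z)-\nabla F(x)\|^2\le\sigma^2.$$

**Assumption 3 (PL).** For every $x$, $\|\nabla F(x)\|^2\ge2\mu(F(x)-\inf F)$.

**Definition 1 (Sample complexity).** A learner is a randomized map from $n$ independent functions $f(\cdot,z_1),\dots,f(\cdot,z_n)$ to a point $\hat x$. The sample complexity of a task is the least $n$ for which, in every dimension, some learner succeeds with probability at least $1/2$ on every admissible instance.

## 3 Lower bounds for arbitrary learners

Both theorems follow by rescaling the next statement. Proofs are given in the appendix.

**Proposition 1.** Fix $p\ge1$. There is a constant $C$ such that the following holds for all integers $T,K\ge C$ and all $\ell\ge\log^C(TK)$, in a suitable dimension. Consider any learner that uses $n\le TK^2/10^5$ samples.

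(i) Some instance satisfies Assumptions 1 and 2 with $\Delta=\ell T$, $L_1=\dots=L_p=\ell$ and $\sigma=\ell K$, and on it $\|\nabla F(\hat x)\|\ge1/\ell$ with probability at least $0.9$.

(ii) There is $\Lambda\in[1,\ell]$, independent of the learner, and an instance with $\ell$-Lipschitz gradient that satisfies Assumptions 2 and 3 with $\sigma=\ell K$ and $\mu=1/(\ell T)$. It has $\inf F=0$ and $F(0)\le3\Lambda T$, and on it $F(\hat x)\ge\Lambda T/2$ with probability at least $0.9$.

### 3.1 Stationary points of highly smooth risks

**Theorem 1.** Fix $p\ge2$ and put
$$T_0=\frac\Delta\epsilon\min_{j\le p}\Big(\frac{L_j}{\epsilon}\Big)^{1/j},\qquad K_0=\frac\sigma\epsilon,\qquad \ell_0=C\log^C(3+T_0K_0),$$
where $C$ depends only on $p$. Suppose that $T_0,K_0\ge\ell_0$. Under Assumptions 1 and 2, the sample complexity of finding $\hat x$ with $\|\nabla F(\hat x)\|\le\epsilon$ is at least $T_0K_0^2/\ell_0$. As $\epsilon\to0$, this is
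$$\tilde\Omega\big(\Delta L_p^{1/p}\sigma^2\epsilon^{-3-1/p}\big).$$

**Remark 1.** One cannot prove Theorem 1 by applying a generic smoothing to a less regular instance. In high dimension, there is no dimension-free way to approximate a Lipschitz function by one with a Lipschitz Hessian [18]. For example, rounding the coordinates of a spread-out unit vector requires large third derivatives. Our construction thresholds the eigenvalues of matrices instead.

### 3.2 Gradient-dominated risks

**Theorem 2.** Put $\kappa=L/\mu$, $n_0=\sigma^2/(\mu\epsilon)$ and $\ell_0=C\log^C(3+\kappa n_0)$, where $C$ is an absolute constant. Suppose that $\kappa,n_0\ge\ell_0$. Under Assumptions 1–3 with $p=1$, $L_1=L$ and $\Delta=9\epsilon$, the sample complexity of finding $\hat x$ with $F(\hat x)-\inf F\le\epsilon$ is at least $\kappa n_0/\ell_0$.

**Corollary 1.** Let $\alpha\in[1,2]$. Replace Assumption 3 by the condition $F-\inf F\le\tau_F\|\nabla F\|^\alpha$ on $\{F\le F(0)\}$. If the hypotheses of Theorem 2 hold with $2\mu=\tau_F^{-2/\alpha}(9\epsilon)^{2/\alpha-1}$, then the sample complexity is
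$$\tilde\Omega\big(L\sigma^2\tau_F^{4/\alpha}\epsilon^{1-4/\alpha}\big).$$

This is the rate of SGD when its iterates remain in the region where gradient dominance holds [9, 17].

**Remark 2.** Smoothness is required of the risk, not of the individual losses. This distinction matters, because uniformly smooth losses permit the faster rate $O(\epsilon^{-3})$ for stationarity [8]. The dimension of our instances is finite, but it grows like a tower of exponentials in $T$.

## 4 The hard instance

The instance has $T$ levels. To pass a level, one must correlate with hidden mean vectors and state the value of that correlation precisely. About $K^2$ of the samples used for this will disagree with the stated value, and those samples carry no information at later levels. The main work is to express this game as a smooth risk whose near-stationary points have passed every level.

Let $Z=TK$, $\eta=Z^{-5}$, $B=Z^{c_p}$ and $J=B^4$, where $c_p\ge20$ is a large constant. Let $N=2^m\in[J^{10},2J^{10})$, so that $m=O(\log Z)$. A quantity is *polylogarithmic* if it is at most $m^{O(1)}$. Let $\beta>0$ be a small absolute constant and let $q=p+5$. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. We may assume $n=\lfloor TK^2/10^5\rfloor$.

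### 4.1 Nodes and samples

Let $\mathcal N_0$ consist of one root. A node of $\mathcal N_{k+1}$ is a pair $(w,a)$. Here $a\in\eta\mathbb Z\cap[\frac12,2]$ is a *claim*, and
$$w=(v_l,v_l',c_l)_{l=1}^N,\qquad v_l,v_l'\in\mathcal N_k,\quad c_l\in\{\pm1\}^{d_k}.$$
The $v_l$ are the *parents* of the node. The $v_l'$ are only labels.

For each $v\in\mathcal N_k$ with $k<T$, independently draw $\theta_v\sim\mathsf N(0,I/d_k)$. A sample is $z=(z_v)_v$, where $z_v=\theta_v+K\xi_v$ and the $\xi_v\sim\mathsf N(0,I/d_k)$ are independent. We denote the $n$ samples by $z^1,\dots,z^n$.

Choose the dimensions $d_k\ge N^2$ successively, so large that the following event has probability at least $0.99$:
$$\text{for every }v,\text{ the Gram matrix of }\theta_v,\xi_v^1,\dots,\xi_v^n\text{ is within }\beta^2\text{ of }I\text{ in operator norm.}\tag{2}$$
We call $\theta$ *typical* if $|\|\theta_v\|-1|\le\beta^2$ for all $v$.

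Define
$$S(w;z)=\frac BN\sum_l\sin\frac{\langle c_l,z_{v_l}\rangle}B,\qquad \rho(w)=\frac1{N^2d_k}\sum_{l,l'}|\langle c_l,c_{l'}\rangle|.$$
The *deviation* of the root is $0$, and that of any other node is
$${\rm dev}((w,a);z)=\min\Big\{1,\ \max\big\{|S(w;z)-a|,\ \sqrt N\rho(w),\ \max_l{\rm dev}(v_l;z)\big\}\Big\}.$$
Let $C^{[t]}=\chi({\rm dev}(\cdot\,;\theta)/\eta-t)$. On a tuple of triples $(v_l,v_l',c_l)$, we define $C^{[t]}$ by the same formula, using the largest deviation of the $v_l$. Put $t_k=k(m+2)$.

### 4.2 Linear operators

Let $\mathcal H_k=\mathbb R^{\mathcal N_k}$. In $\mathbb R^{\{\pm1\}^{d_k}}$, let $e_0$ be the normalized constant function and let $e_i$ be the normalized function $c\mapsto c_i$. Set
$$\mathcal E_k=\mathcal H_k\otimes\mathcal H_k\otimes{\rm span}(e_0,\dots,e_{d_k}).$$

The following operators do not depend on $\theta$. Starting from $G_0=0$, let
$$Q_k=\chi(G_k-3),\qquad \Pi_k=Q_k\otimes I\otimes e_0e_0^\top+I\otimes I\otimes\sum_{i\ge1}e_ie_i^\top,\qquad G_{k+1}=J\,{\rm Av}(I-\Pi_k).$$
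The average is over the $N$ triples of a node, and it leaves the claim unchanged.

Two further maps depend on $\theta$. The map $M_k:\mathcal H_k\otimes\mathcal H_k\to\mathcal E_k$ reads the hidden means, and $R_k$ appends a claim. Writing $[\cdot]$ for standard basis vectors,
$$M_k[v,v']=C^{[t_k+1]}(v)\,[v,v']\otimes\sum_{i\ge1}\theta_{v,i}e_i,$$
$$R_k[w]=\chi\big(\sqrt N\rho(w)/\eta-1\big)\sum_a\cos\Big(\frac\pi2\min\Big\{1,\frac{|S(w;\theta)-a|}\eta\Big\}\Big)[w,a].$$
The map $R_k$ is a contraction. It preserves the norm of $[w]$ when $S(w;\theta)\in[0.6,1.9]$ and $\sqrt N\rho(w)\le\eta$.

### 4.3 The risk

The variable $x$ consists of the following blocks, for $0\le k<T$:

- a vector $y_k\in\mathcal H_k\otimes\mathcal H_k\otimes{\rm span}(e_1,\dots,e_{d_k})$;
- symmetric matrices $W_{k,j}$ on $\mathcal E_k^{\otimes2^j}$, for $0\le j<m$;
- a symmetric matrix $W_{k+1}$ on $\mathcal H_{k+1}$.

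Blocks of the first two kinds are assigned a constant radius $r\ge2$, and blocks of the third kind are assigned radius $Z$. For a block $b$ of radius $r_b$, put $\bar b=\chi(\|b\|/r_b-2)\,b$.

Let $s(\lambda)=\lambda/\sqrt{1+\lambda^2}$. Let $h(\lambda)=(10(\lambda-\frac14))_+^q$ for $\lambda\le1$, extended smoothly to be eventually constant. Each matrix block $W$ has a *filter* $P$, and produces
$$X=P\,s(\bar W)P^\top,\qquad Y=h(X),\qquad u=\big(1-\chi(2\|Y\|-1)\big)Y/\|Y\|.\tag{3}$$
These objects carry the indices of $W$. We set $Y_0=2$ and $u_0=1$. The filters are
$$P_k=C^{[t_k]}\chi(G_k-1),\qquad P_{k,j}=C^{[t_k+2+j]}\,\chi\big(m(G_{k,j}/\beta-1)-j\big),$$
where
$$\phi_k=\frac{u_k\otimes e_0+C^{[t_k+1]}\bar y_k}{\sqrt2},\qquad G_{k,j}={\rm Av}\big(I-\phi_k\phi_k^\top+J(I-\Pi_k)\big)\ \text{ on }\mathcal E_k^{\otimes2^j}.$$

Each matrix block is pulled toward a vector computed from the preceding block. Set $\tau_{k,0}=\phi_k$, $\tau_{k,j}=u_{k,j-1}$ for $0<j<m$, and $\tau_{k,m}=R_ku_{k,m-1}$. Write $X_{k,m}=X_{k+1}$ and $P_{k,m}=P_{k+1}$. Let $\Psi\le10$ be smooth, nondecreasing and eventually constant, with $\Psi(t)=t$ for $t\le9$. The energy of level $k$ is
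$$E_k=\Lambda_2\big(\tfrac12\|\bar y_k\|^2-\langle M_k^\top\bar y_k,u_k\rangle\big)-\sum_{j=0}^m\langle\tau_{k,j},X_{k,j}\tau_{k,j}\rangle-\Lambda_1\sum_{j<m}\Psi(\|Y_{k,j}\|^2).$$

Adding these energies would multiply the gradient variance by $T$, so we combine them differently. Let $\bar E$ be a polylogarithmic bound on $|E_k|$ that is valid for all typical $\theta$. Define
$$\gamma_k=\big(1-\chi(\|Y_k\|-1)\big)\chi(\|Y_{k+1}\|-2),\qquad \Gamma_k=\gamma_k\Big(1+\frac{E_k}{2\bar E}\Big),$$
$$\mathcal A=\sum_{i=0}^{m-1}\Big(1+\sum_k\big(\Gamma_k-\tfrac14-\tfrac i{4m}\big)_+^{2q}\Big)^{1/2}.$$

Finally, let $\varpi(t)=t_+^2$ if $p=1$, and $\varpi(t)=\int_0^t(1-\chi)$ if $p\ge2$. The risk is
$$F=\mathcal A-\Lambda_3\sum_{k=1}^T\Psi(\|Y_k\|^2)+V,\tag{4}$$
where the confining term is
$$V=\Lambda_4\Big(\sum_b\varpi(\|b\|-r_b)+\sum_{k=1}^T{\rm tr}\,\varpi(-W_k-r)\Big).$$
We choose $\Lambda_1,r,\Lambda_2,\Lambda_3,\Lambda_4$ in this order, each sufficiently large. The first two are constants and the others are polylogarithmic.

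Let $F^z$ be (4) with $z$ in place of $\theta$, except that in $M_k$ we replace $z_v$ by zero whenever $\|z_v\|>3K$. The first three lemmas below hold for every typical $\theta$ and some polylogarithmic $\ell$.

**Lemma 1 (Smoothness).** $F$ satisfies Assumption 1 with $\Delta=\ell T$ and $L_j=\ell$.

**Lemma 2 (Noise).** For every $x$,
$$\mathbb E\|\nabla F^z-\nabla F\|^2\le\ell^2K^2,\qquad\|\mathbb E\nabla F^z-\nabla F\|+\big(\mathbb E|F^z-F|^2\big)^{1/2}\le B^{-1/2}.$$

**Lemma 3 (No early stationary points).** If $\|Y_k\|<2$ for some $k$, then $\|\nabla F(x)\|\ge1/\ell$.

**Lemma 4 (Limited progress).** Let $\hat x$ be computed from $F^{z^1},\dots,F^{z^n}$. With probability at least $0.98$ over $\theta$, the samples and the learner, $Y_k(\hat x)=0$ for all $k\ge T/20$.

## 5 Conclusion

Under bounded gradient variance and in unrestricted dimension, one-pass methods are statistically optimal up to logarithmic factors, both for highly smooth risks and for PL risks. We leave open the exact logarithmic factors and the smallest dimension in which the bounds hold.

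## References

[1] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Programming*, 2023.

[2] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. *COLT*, 2020.

[3] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, D. Roy. Information complexity of stochastic convex optimization. *ICML*, 2024.

[4] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

[5] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Programming*, 2020.

[6] Q. Chen et al. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.

[7] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

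[8] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

[9] I. Fatkhullin, J. Etesami, N. He, N. Kiyavash. Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality. *NeurIPS*, 2022.

[10] D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.

[11] D. Foster, A. Sekhari, K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. *NeurIPS*, 2018.

[12] M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.

[13] C. He. A stochastic first-order method with multi-extrapolated momentum for highly smooth unconstrained optimization. arXiv preprint, 2024.

[14] A. Khaled, P. Richtárik. Better theory for SGD in the nonconvex world. *TMLR*, 2023.

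[15] Y. Lei, Y. Ying. Sharper generalization bounds for learning with gradient-dominated objective functions. *ICLR*, 2021.

[16] R. Livni. The sample complexity of gradient descent in stochastic convex optimization. arXiv:2404.04931, 2024.

[17] S. Masiha, N. Kiyavash, P. Thiran. Sharp first-order lower bounds under $\alpha$-Polyak–Łojasiewicz conditions. arXiv:2606.28278, 2026.

[18] A. Nemirovskii, S. Semenov. On polynomial approximation of functions on Hilbert space. *Mat. Sbornik*, 1973.

[19] Y. Ogata. Approximating macroscopic observables in quantum spin systems with commuting matrices. *J. Funct. Anal.*, 2013.

[20] T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.

## A Appendix

### A.1 Auxiliary lemmas

We begin with four tools. The first is standard.

**Lemma 5 (Matrix functions).** Suppose $\varphi'(\lambda)=\int e^{it\lambda}\nu(t)\,dt$, and put $I_j=\int|t|^{j-1}|\nu(t)|\,dt$. On symmetric matrices, the $j$-th derivative of $A\mapsto\varphi(A)$ has norm at most $I_j$, in both the operator and Frobenius norms. For symmetric $A,A'$ and any linear map $g$,
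$$\|\varphi(A')g-g\varphi(A)\|_{\rm op}\le I_1\|A'g-gA\|_{\rm op}.$$

*Proof.* By Duhamel's formula, the $j$-th derivative of $e^{itA}$ has norm at most $|t|^j$, and $\|e^{itA'}g-ge^{itA}\|_{\rm op}\le|t|\,\|A'g-gA\|_{\rm op}$. Integrate against $\nu(t)/(it)$. ∎

A vector-valued function $g$ on tuples or nodes acts by $[w]\mapsto[w]\otimes g(w)$. Call $g$ *tame* if it is a function of at most $n+2$ quantities of the forms $S(\cdot\,;z)$, $\sqrt N\rho$ and ${\rm dev}(\cdot\,;z)$, and is $O(1/\eta)$-Lipschitz in each. The argument $z$ may differ between these quantities. In particular, $C^{[t]}$ and $R_k$ are tame.

**Lemma 6 (Near commutation).** If $g$ is tame, then $\|G_kg-gG_k\|_{\rm op}\le J^{-3}$.

*Proof.* Suppose that for each $l$ we can write $g=g_l+D_l$, where $g_l$ does not depend on triple $l$, and that $\sum_l\|D_l\|^2\le\delta^2$ pointwise. Then
$${\rm Av}(O)g-g{\rm Av}(O)=\frac1N\sum_l\big(O^{(l)}D_l-D_lO^{(l)}\big).$$
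For a unit vector $\psi$, Cauchy–Schwarz bounds both $\|\sum_lD_lO^{(l)}\psi\|$ and $\|\sum_lO^{(l)}D_l\psi\|$ by $\delta\sqrt N\|O\|_{\rm op}$. The commutator therefore has norm at most $2\delta\|O\|_{\rm op}/\sqrt N$.

To obtain $g_l$, omit every term that involves triple $l$. This gives $\delta\le B/\sqrt N$ for $S$ and $\delta\le2$ for $\sqrt N\rho$. For the maximum over parents it gives $\delta\le1$, because at most one omission changes a maximum. Hence $\delta\le4$ for ${\rm dev}$, and $\delta=O(n/\eta)=O(Z^7)$ for $g$. The commutator is $O(Z^7J/\sqrt N)\le J^{-3}$. ∎

**Lemma 7 (Concentration).** Let $z_v=\zeta_v+s_v\xi_v$, where $\zeta$ is fixed and $|s_v|\le K$. For each fixed node $v$,
$$\mathbb E|{\rm dev}(v;z)-{\rm dev}(v;\zeta)|^2=O(K^4/B^2).$$
The same bound holds for $S(w;z)-S(w;\zeta)$ when $\sqrt N\rho(w)\le1$.

*Proof.* Taylor's theorem gives $|\mathbb ES(w;z)-S(w;\zeta)|\le K^2/B$. As a function of the underlying standard Gaussians, $S(w;z)$ is $K\sqrt{\rho(w)}$-Lipschitz. If $\sqrt N\rho(w)\le1$, it is therefore within $KN^{-1/8}\le K^2/B$ of its mean, except with probability $2e^{-N^{1/4}/2}$. Since $|S|\le B$, the second claim follows.

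If $v$ or one of its ancestors has $\sqrt N\rho>1$, then both deviations equal $1$. Otherwise, take a union bound over these at most $2N^T$ nodes. ∎

**Lemma 8 (Activating a block).** Let $P$ be a contraction, $W\succeq-2rI$, $X=Ps(W)P^\top$ and $Y=h(X)$. Suppose that $\|Y\|\le3$, $\|\tau\|\le1.01$ and $\|P^\top\tau\|\ge0.9$. Then there is a symmetric matrix $U$, with nonnegative diagonal in an eigenbasis of $W$, such that $\|U\|\le10r^3$ and $\langle W,U\rangle\le100$. The derivative $\partial$ with respect to $W$ in direction $U$ satisfies
$$\partial\langle\tau,X\tau\rangle\ge0.01,\qquad\partial\|Y\|^2\ge0,\qquad\|\partial Y\|\le\delta+O(\delta^{-3})\,\partial\|Y\|^2\quad\text{for all }\delta\in(0,1).$$

*Proof.* Since $\|Y\|\le3$, we have $X\preceq I/2$. Let $g$ be the projection of $P^\top\tau$ onto the eigenspaces of $W$ with eigenvalue at most $3$. As $s(3)>0.9$,
$$0.511\ge\langle\tau,X\tau\rangle\ge0.9\,(0.81-\|g\|^2)-\|g\|^2.$$
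Thus $\|g\|^2\ge0.1$.

In an eigenbasis of $W$, set $U_{ab}=g_ag_b/s^{[1]}(\lambda_a,\lambda_b)$, where $s^{[1]}$ is the divided difference. Then $\|U\|\le1.03(1+4r^2)^{3/2}\le10r^3$, and $\langle W,U\rangle\le3\|g\|^2/s'(3)\le100$. Moreover, $\partial s(W)=gg^\top$. With $v=Pg$ we get $\partial X=vv^\top$, and hence $\partial\langle\tau,X\tau\rangle=\|g\|^4\ge0.01$.

Next, $\partial\|Y\|^2=2\langle v,(hh')(X)v\rangle\ge0$. Convexity gives $h^{[1]}(\lambda,\lambda')\le h'(\lambda)+h'(\lambda')$ on $[-1,1]$, so $\|\partial Y\|\le2\|h'(X)v\|$. For $t\ge0$ we have $t^{2q-2}\le\delta^2+t^{2q-1}/\delta$. It follows that
$$\|\partial Y\|=O\Big(\delta+\sqrt{\partial\|Y\|^2/\delta}\Big)=O\big(\delta+\delta^{-3}\partial\|Y\|^2\big).$$
Rescaling $\delta$ finishes the proof. ∎

### A.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* By Lemma 5, the maps $s$ and $h$ have dimension-free derivative bounds through order $p+1$. The filter $P_{k,j}$ has polylogarithmic derivatives in $\phi_k$, measured in operator norm. These bounds do not involve $J$, which multiplies only a constant matrix. This filter is applied to a matrix of Frobenius norm at most $3r$. The filters $P_k$ do not depend on $x$.

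Each summand of $E_k$ is a composition of a bounded number of such maps with cutoffs and bounded multilinear maps. Indeed, $u_k$ depends only on $W_k$, and $u_{k,j}$ depends only on $W_{k,j}$ and $\phi_k$. Hence $\Gamma_k$ has polylogarithmic derivatives.

Every block affects at most two of the $\Gamma_k$. So the map $x\mapsto(\Gamma_k)_k\in\mathbb R^T$ has polylogarithmic derivatives, and so does $\mathcal A$. The remaining terms of (4) are sums over separate blocks, so their derivatives of orders $1,\dots,p$ have polylogarithmic Lipschitz constants. Finally, $0\le\mathcal A=O(m\sqrt T)\le\Lambda_3T$, which gives $F(0)-\inf F\le11\Lambda_3T$. ∎

The same argument bounds the gradient of $F-V$ in any one block by a polylogarithmic number $L_*$ that does not depend on $\Lambda_4$. We take $\Lambda_4=(m+2)(2+L_*)^2$.

*Proof of Lemma 2.* Compute $F-V$ by the compositions above, and compute its gradient by backpropagation. Both computations have bounded depth, if a sum counts as one operation. They depend on $\theta$ only through the linear maps $C^{[t]}$, $X\mapsto C^{[t]}XC^{[t]}$, $R_k$, $M_k^\top$ and their adjoints.

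With either $\theta$ or $z$, all intermediate vectors have norm $Z^{O(1)}$, and all operations are $Z^{O(1)}$-Lipschitz on these ranges. For large $Z$, these exponents do not depend on $c_p$.

Each of the linear maps is block diagonal, with blocks indexed by nodes, tuples, or pairs of these. For any such map $\mathsf L$ other than $M_k$, and any fixed vector $b$, Lemma 7 gives
$$\big(\mathbb E\|(\mathsf L^z-\mathsf L)b\|^2\big)^{1/2}\le Z^{O(1)}B^{-1}\|b\|.\tag{5}$$
For $M_k^\top$, this also uses $\mathbb E\langle\xi_v,b\rangle^2=\|b\|^2/d_k$ and the bound $\Pr(\|z_v\|>3K)\le e^{-\Omega(d_k)}$. For $M_k$ itself, (5) holds after subtracting the centered map
$$\Xi_k[v,v']=KC^{[t_k+1]}(v)\,[v,v']\otimes\sum_i\xi_{v,i}e_i.$$

Compare the two computations one operation at a time, applying (5) to the deterministic vectors computed with $\theta$. The map $M_k$ occurs only in the final formula for $\nabla_{y_k}F$. Up to errors of root mean square $Z^{O(1)}/B$, we obtain $F^z=F$, and the only nonzero blocks of $\nabla F^z-\nabla F$ are
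$$-\Lambda_2\alpha_k\Big(\frac{\partial\bar y_k}{\partial y_k}\Big)^{\!\top}\Xi_ku_k,\qquad\text{where}\quad\alpha_k=\frac{\gamma_k}{2\bar E}\,\frac{\partial\mathcal A}{\partial\Gamma_k}.$$
These blocks have mean zero. Their total second moment is $O(\Lambda_2^2K^2\sum_k\alpha_k^2)$, and $\sum_k\alpha_k^2=O(m^2)$. Taking $c_p$ large proves the lemma. ∎

### A.3 Proof of Lemma 3

We first check that an active block supplies the next block with a vector that passes its filter.

**Lemma 9.** Suppose that $\|Y_k\|\ge1$ and $\|\bar y_k-M_ku_k\|\le\beta^2$. If $j=0$, or if $1\le j\le m$ and $\|Y_{k,j-1}\|\ge1$, then $\|\tau_{k,j}\|\le1.01$ and $\|P_{k,j}^\top\tau_{k,j}\|\ge0.9$.

*Proof.* The function $h$ vanishes below $1/4$, so $Y=XHX$ for some $H$ with $\|H\|\le16\|Y\|$. Every output in (3) therefore has the form
$$u=(P\otimes P)b,\qquad\|b\|\le16.\tag{6}$$

*Case $j=0$.* By (6), $u_k$ is supported on nodes of deviation less than $(t_k+1)\eta$. Hence
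$$\phi_k=(u_k\otimes e_0+M_ku_k)/\sqrt2+O(\beta^2),\qquad\|\phi_k\|=1+O(\beta^2).$$
We have $(I-Q_k)\chi(G_k-1)=0$, so Lemmas 5 and 6 give $\|(I-Q_k)P_k\|_{\rm op}=O(J^{-3})$. It follows that $\|G_{k,0}\phi_k\|=O(\beta^2)$. The spectral factor of $P_{k,0}$ equals one on eigenvalues up to $\beta$, so it changes $\phi_k$ by $O(\beta)$. Also $C^{[t_k+2]}\phi_k=\phi_k$. This proves the claim.

*Case $0<j<m$.* Let $C$ be the diagonal factor of $P_{k,j-1}$, and fix all triples but one. As a function of the remaining triple, $C$ is constant on the support of $\phi_k$. It therefore commutes with $\phi_k\phi_k^\top$ on that factor. It is also a tame function of the parent in that triple. Thus its commutator with $G_{k,j-1}$ is $O(J^{-2})$, and its commutator with the spectral factor of $P_{k,j-1}$ is $O(mJ^{-2})$.

Now use (6) and the identity $G_{k,j}=(G_{k,j-1}\otimes I+I\otimes G_{k,j-1})/2$. They show that the unit vector $u_{k,j-1}$ is within $O(mJ^{-2})$ of the spectral subspace
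$$\{G_{k,j}\le\beta(1+j/m)\},$$
on which the spectral factor of $P_{k,j}$ is the identity. By (6), all parents in its support have deviation less than $(t_k+2+j)\eta$, where the diagonal factor of $P_{k,j}$ equals one. This proves the claim. Both statements about $u_{k,j-1}$ also hold for $j=m$.

*Case $j=m$.* Put $u=u_{k,m-1}$ and $\phi=\phi_k/\|\phi_k\|$. The preceding paragraph gives
$$\langle u,{\rm Av}(I-\phi\phi^\top)u\rangle=O(\beta),\qquad\langle u,J{\rm Av}(I-\Pi_k)u\rangle=O(\beta).\tag{7}$$

Draw a tuple $w$ with probability $u(w)^2$. Then $S(w;\theta)-1={\rm Av}(O)$, where $O=B\sin(\langle c,\theta_v\rangle/B)-1$. A direct fourth-moment calculation gives
$$\|\langle c,\zeta\rangle g\|^2\le3\|\zeta\|^2\|g\|^2\qquad\text{for }g\in{\rm span}(e_0,\dots,e_{d_k}).\tag{8}$$
Thus $O$ has norm at most $3$ on $\mathcal E_k$. Also,
$$\langle\phi,O\phi\rangle=\|M_ku_k\|^2-1+O(\beta^2+1/B)=O(\beta).$$
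By (7), projecting two random factors of $u$ onto $\phi$ changes $u$ by $O(\sqrt\beta)$ on average. Expanding ${\rm Av}(O)^2$ now gives $\mathbb E(S-1)^2=O(\sqrt\beta)$.

The amplitude $u$ has degree at most two in $(c_l,c_{l'})$. Hypercontractivity on the cube ($\|g\|_4\le3\|g\|_2$ for polynomials of degree two) gives $\mathbb E\langle c_l,c_{l'}\rangle^2=O(d_k)$ for $l\ne l'$. Hence $\mathbb E\rho=O(1/N)$. Markov's inequality, applied to $(S-1)^2$ and to $\rho$, yields $\|R_ku\|^2\ge1-O(\sqrt\beta)$.

Every node in the support of $R_ku$ has deviation at most $t_{k+1}\eta$, so $C^{[t_{k+1}]}$ fixes $R_ku$. By (7) and Lemmas 5 and 6, $\chi(G_{k+1}-1)$ changes it by $O(\sqrt\beta)$. Taking $\beta$ small completes the proof. ∎

*Proof of Lemma 3.* We may assume $\|\nabla F\|\le1$. Then $\nabla V$ has norm at most $1+L_*$ in each block. The two terms of $\nabla_{W_k}V$ have nonnegative inner product, so each obeys this bound. By the choice of $\Lambda_4$, every block satisfies $\|b\|\le r_b+1$, and every matrix block satisfies $W\succeq-2rI$. In particular, $\bar b=b$ near $x$. The radial term of $V$ has gradient $\lambda_bb$ with $\lambda_b\ge0$, and $\lambda_{W_k}\le(1+L_*)/Z$.

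*Step 1: the weights are not all small.* Put $\omega_k=\partial\mathcal A/\partial\Gamma_k\ge0$ and $\omega_T=0$. Some $k$ has $\|Y_k\|\ge2>\|Y_{k+1}\|$, and for this $k$ we have $\Gamma_k\ge1/2$.

For $0\le i\le m$, let $\nu_i$ count the indices $k$ with $\Gamma_k\ge\frac14+\frac i{4m}$. Since $1\le\nu_m\le\nu_0\le T\le2^m$, some $i$ has $\nu_{i+1}\ge\nu_i/2$. The $i$-th summand of $\mathcal A$ is $O(\sqrt{\nu_i})$. It therefore contributes $\Omega(m^{-2q}/\sqrt{\nu_i})$ to each of $\nu_{i+1}$ weights. Consequently,
$$\|\omega\|=\Omega(m^{-2q}).\tag{9}$$

*Step 2: each weight forces a gradient.* Suppose $\omega_k>0$. Then $\gamma_k\ge1/6$, $\|Y_k\|\ge1$ and $\|Y_{k+1}\|\le3$. The coefficient $\alpha_k=\partial F/\partial E_k$ is at least $\omega_k/(12\bar E)$. There are three cases.

(a) Suppose $\|y_k-M_ku_k\|>\beta^2$. Move $y_k$ toward $M_ku_k$ at unit speed. This does not increase $V$, because $\|M_ku_k\|\le r$. The first term of $E_k$ decreases at rate at least $\Lambda_2\beta^2$. The other terms change at a polylogarithmic rate that does not depend on $\Lambda_2$. For large $\Lambda_2$, we get $\|\nabla_{y_k}F\|\ge\alpha_k$.

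(b) Suppose (a) fails and $\|Y_{k,j}\|<1$ for some $j<m$. Take the least such $j$, and put $W=W_{k,j}$. Then $\nabla_WF=\alpha_k\nabla_WE_k+\lambda_WW$. We have $\|\nabla_WE_k\|\le C_1$ for a constant $C_1$ that depends on $\Lambda_1$ but not on $r$.

If $\lambda_W\|W\|\ge2C_1\alpha_k$, then $\|\nabla_WF\|\ge C_1\alpha_k$. Otherwise $\lambda_W\le2C_1\alpha_k/r$, and by Lemma 9 we may use the direction $U$ of Lemma 8. The term $\langle\tau_{k,j+1},X_{k,j+1}\tau_{k,j+1}\rangle$ is $O(1)$-Lipschitz in $Y=Y_{k,j}$. Hence
$$\partial F\le\alpha_k\big(-0.01+O(\|\partial Y\|)-\Lambda_1\partial\|Y\|^2+200C_1/r\big)\le-\alpha_k/200,$$
once $\Lambda_1$ and then $r$ are large enough.

(c) In the remaining case, apply Lemmas 8 and 9 to $W_{k+1}$. Apart from $\langle\tau_{k,m},X_{k+1}\tau_{k,m}\rangle$, this block affects $\Gamma_k$ and $\Gamma_{k+1}$ only through $Y=Y_{k+1}$. That dependence has a polylogarithmic Lipschitz constant $L'$ that does not involve $\Lambda_3$. The trace term of $V$ has nonpositive derivative, because $U$ has nonnegative diagonal. Therefore
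$$\partial F\le-0.01\alpha_k+L'(\omega_k+\omega_{k+1})\|\partial Y\|-\Lambda_3\partial\|Y\|^2+100(1+L_*)/Z.$$
The weights are $O(m)$. So for any inverse-polylogarithmic $\delta$, a polylogarithmic $\Lambda_3$ makes the sum of the two middle terms at most $\delta(\omega_k+\omega_{k+1})$.

*Step 3: summing over levels.* In every case, the gradient in the blocks $(y_k,(W_{k,j})_j,W_{k+1})$ has norm at least
$$c\,\omega_k/\bar E-\delta(\omega_k+\omega_{k+1})-100(1+L_*)/Z$$
for a constant $c>0$. These groups of blocks are disjoint. With $\delta=c/(4\bar E)$,
$$\|\nabla F\|\ge c\|\omega\|/(2\bar E)-100(1+L_*)\sqrt T/Z.$$
By (9), this is at least $1/\ell$. ∎

### A.4 Proof of Lemma 4

Put $\Theta_k=(t_T+1+T-k)\eta\le Z^{-3}$. For $v\in\mathcal N_k$, define the set of samples that are *alive* at $v$ by
$$A(v)=\{i:{\rm dev}(v;z^i)\le\Theta_k\}.$$
Give the learner $z_v^i$ for all $v$ and all $i\in A(v)$.

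By induction on $k$, the data given at earlier levels determine $A(v)$ and the deviations of its members. Indeed, a sample that is not alive at a parent is not alive at the child. All cutoffs $C^{[t]}$ in (4) vanish at deviation $\Theta_T$ and beyond, and $R_k$ is applied only to filtered vectors. The given data therefore determine every $F^{z^i}$.

Whether $z_v^i$ is given depends only on data from earlier levels. Conditionally on the given data, the $\theta_v$ are thus independent isotropic Gaussians with covariance at most $I/d_k$. Their means are $\hat\theta_v=\sum_{i\in A(v)}z_v^i/(K^2+|A(v)|)$. Equivalently,
$$K^2\hat\theta_v=\sum_{i\in A(v)}(z_v^i-\hat\theta_v).\tag{10}$$

Let $n_k=n+1-k\lfloor K^2/400\rfloor$. The following nodes look correct under the posterior, but have used up too few samples:
$$\mathcal B_k=\{v\in\mathcal N_k:{\rm dev}(v;\hat\theta)\le\Theta_k,\ |A(v)|\ge n_k\}.$$

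**Lemma 10.** On the event (2), $\|\mathbf 1_{\mathcal B_k}Q_k\|_{\rm op}\le1/J$ for every $k$.

*Proof.* The set $\mathcal B_0$ is empty. Suppose that the claim holds for $k$ and fails for $k+1$.

*Step 1: fix the set of surviving samples.* On $\mathcal N_{k+1}$, define
$$\vartheta_i=\frac\pi2\Big(1-\chi\Big(\frac{{\rm dev}(\cdot\,;z^i)-\Theta_{k+1}}\eta\Big)\Big),\qquad g_A=\chi\Big(\frac{{\rm dev}(\cdot\,;\hat\theta)-\Theta_{k+1}}\eta\Big)\prod_{i\in A}\cos\vartheta_i\prod_{i\notin A}\sin\vartheta_i.$$
The vector-valued function $g=(g_A)_{|A|\ge n_{k+1}}$ is tame and has norm one on $\mathcal B_{k+1}$. Hence $\zeta:=\|gQ_{k+1}\|_{\rm op}>1/J$.

Let $\psi_0$ be a unit vector attaining this norm. We have $G_{k+1}Q_{k+1}=Q_{k+1}\min(G_{k+1},4)$, so Lemma 6 gives
$$\|G_{k+1}gQ_{k+1}\psi_0\|\le4\zeta+J^{-3}\le5\zeta.$$
Some component $g_AQ_{k+1}\psi_0$ therefore normalizes to a unit vector $\psi$ with $\|G_{k+1}\psi\|\le5$. In particular,
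$$\langle\psi,{\rm Av}(I-\Pi_k)\psi\rangle\le5/J.\tag{11}$$
On the support of $\psi$, the deviations for $\hat\theta$ and for every $z^i$ with $i\in A$ are at most $\Theta_k$. Thus every parent $v$ occurring there satisfies
$$A\subseteq A(v),\qquad{\rm dev}(v;\hat\theta)\le\Theta_k.\tag{12}$$

*Step 2: bound a score from below.* For triples whose parent satisfies (12), set
$$O=(K^2+|A|)\,B\sin\frac{\langle c,\hat\theta_v\rangle}B-\sum_{i\in A}B\sin\frac{\langle c,z_v^i\rangle}B,$$
and set $O=0$ otherwise. On the support of $\psi$, the numbers $S(w;\hat\theta)$ and $S(w;z^i)$, $i\in A$, are all within $\Theta_k$ of a claim $a\ge1/2$. Therefore
$$\langle\psi,{\rm Av}(O)\psi\rangle\ge K^2/2-(K^2+2n)\Theta_k\ge K^2/3.\tag{13}$$

*Step 3: bound the same score from above.* We have $\|O\|_{\rm op}=O(Z^2B)$. By (11), compressing $O$ to $\mathcal E_k$ changes the left side of (13) by $O(Z^2B/\sqrt J)$. Next replace each $B\sin(t/B)$ by $t$. Since $|B\sin(t/B)-t|\le t^2/B$, inequality (8) shows that this changes the compression by $O(Z^4/B)$ in operator norm. Both errors tend to zero as $Z$ grows.

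By (10), the resulting operator is the compression of $\langle c,b_v\rangle$, where
$$b_v=\sum_{i\in A(v)\setminus A}(z_v^i-\hat\theta_v).$$
Identify $b_v$ with $\sum_ib_{v,i}e_i$. On the block of $v$, the compression is then $e_0b_v^\top+b_ve_0^\top$.

On the event (2), $\|\hat\theta_v\|\le1.1$. Writing $t=|A(v)\setminus A|$, we also have $\|b_v\|\le1.1K\sqrt t+2.2t$. If $v\notin\mathcal B_k$, then (12) implies $t<n_k-n_{k+1}\le K^2/400$, so $\|b_v\|\le K^2/16$. These parents contribute at most $K^2/16$.

If $v\in\mathcal B_k$, we use only $\|b_v\|=O(Z^3)$. Let $\psi_l$ be $\psi$ with the last factor of triple $l$ projected onto $e_0$. By the induction hypothesis,
$$\|\mathbf 1_{\mathcal B_k}^{(l)}\psi_l\|\le1/J+\|(I-Q_k)^{(l)}\psi_l\|.$$
By (11), the right side averages to $O(J^{-1/2})$ over $l$. These parents therefore contribute $O(Z^3/\sqrt J)$.

The total is at most $K^2/16+1$, which contradicts (13). ∎

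*Proof of Lemma 4.* For $k\ge T/20$ we have $n_k\le0$. Let $\hat C$ be $C^{[t_k]}$ with $\hat\theta$ in place of $\theta$. It is supported on $\mathcal B_k$. Since $\chi(G_k-1)=Q_k\chi(G_k-1)$, Lemma 10 gives $\|\hat C\chi(G_k-1)\|_{\rm op}\le1/J$ on the event (2).

Condition on the given data and the learner's randomness. The matrix $H=\chi(G_k-1)s(\bar W_k)$ is then fixed, and $\|H\|\le3Z$. Applying Lemma 7 to the posterior gives
$$\mathbb E\|(C^{[t_k]}-\hat C)H\|^2=O\big(Z^2K^4/(\eta B)^2\big).$$
With probability at least $0.99$, this norm is at most $1/8$ for every $k$. If (2) also holds, then $\|X_k\|_{\rm op}\le1/J+1/8<1/4$, and so $Y_k=0$. ∎

### A.5 Proofs of Section 3

*Proof of Proposition 1(i).* Fix a typical $\theta$ and put $\pi=1/(100n)$. With probability $1-\pi$, let the sample function be $F^z$. With probability $\pi$, let it be
$$F+\frac{1-\pi}\pi\,(F-\mathbb EF^z).$$
Its mean is exactly $F$. By Lemma 2, its gradient variance is at most $\ell^2K^2+1/(\pi B)\le2\ell^2K^2$. Lemma 1 verifies Assumption 1.

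With probability at least $0.99$, none of the $n$ samples is of the second kind. Also, $\theta$ is typical with probability at least $0.99$. Lemma 4 therefore yields a typical $\theta$ for which, with probability at least $0.9$,
$$Y_k(\hat x)=0\quad\text{for all }k\ge T/20.\tag{14}$$
Apply Lemma 3 and enlarge $\ell$. ∎

*Proof of Proposition 1(ii).* Take $p=1$ and $\Lambda=\Lambda_3$. Let $H(t)=t_+^2/2$ for $t\le1$ and $H(t)=t-1/2$ for $t>1$. Define
$$\varsigma=2+\frac F{\Lambda T},\qquad\tilde F=\Lambda T\,H(\varsigma).$$
The function $V$ is built from squared positive parts. Together with the choice of $\Lambda_4$, this gives
$$4\Lambda_4V\le\|\nabla V\|^2\le8\Lambda_4V,\qquad\|\nabla(F-V)\|^2\le\Lambda_4T.\tag{15}$$

*The PL inequality.* If $V\ge T$, then (15) gives $\|\nabla F\|^2\ge V$. If $V<T$ and every $\|Y_k\|\ge2$, then $F\le\Lambda T-4\Lambda T+T$, so $\varsigma\le0$. In all other cases Lemma 3 applies. Since $\varsigma\le3+V/T$, we conclude that
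$$\|\nabla F\|^2\ge\frac{\max(1,\varsigma)}{4\ell^2}\qquad\text{whenever }\varsigma>0.$$
The coercive function $F$ has a minimizer, at which $\varsigma\le0$ must hold. Thus $\inf\tilde F=0$, and
$$\|\nabla\tilde F\|^2=\min(\varsigma_+,1)^2\|\nabla F\|^2\ge\frac{\tilde F}{4\ell^2\Lambda T}.$$

*Smoothness.* Where $\varsigma\le1$, we have $V\le10\Lambda T$. By (15), $\|\nabla F\|^2/(\Lambda T)$ is polylogarithmic there. Hence $\nabla\tilde F$ has a polylogarithmic Lipschitz constant.

*Noise.* Define $\varsigma^z$ and $\tilde F^z$ from $F^z$ in the same way. Then
$$\nabla\tilde F^z-\nabla\tilde F=H'(\varsigma)(\nabla F^z-\nabla F)+\big(H'(\varsigma^z)-H'(\varsigma)\big)\nabla F^z.$$
The last term vanishes if $V\ge10\Lambda T$. Otherwise, by Lemma 2, its root mean square is $Z^{O(1)}B^{-1/2}$. For large $c_p$, the bias correction of part (i) therefore applies to $\tilde F^z$.

Finally, (14) implies $F(\hat x)\ge-\Lambda T/2$, and hence $\tilde F(\hat x)\ge\Lambda T/2$. Also $\varsigma(0)\le3$, so $\tilde F(0)\le3\Lambda T$. Enlarging $\ell$ completes the proof. ∎

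*Proof of Theorem 1.* Let $\ell=\log^C(T_0K_0)$, with $C$ as in Proposition 1. Set
$$\lambda=2\ell^2\max_{j\le p}(\epsilon/L_j)^{1/j},\qquad T=\Big\lfloor\frac{T_0}{4\ell^4}\Big\rfloor,\qquad K=\Big\lfloor\frac{K_0}{2\ell^2}\Big\rfloor.$$
Replace each sample function $f(x,z)$ of Proposition 1(i) by $2\ell\epsilon\lambda\,f(x/\lambda,z)$.

The $j$-th smoothness constant becomes $2\ell^2\epsilon/\lambda^j\le L_j$. The initial gap is at most $2\ell^2\epsilon\lambda T\le\Delta$, and the noise level is at most $2\ell^2\epsilon K\le\sigma$. On some such instance, a learner with at most $TK^2/10^5$ samples has gradient norm at least $2\epsilon$ with probability at least $0.9$. Finally, $TK^2=\Omega(T_0K_0^2/\ell^8)$. ∎

*Proof of Theorem 2.* Let $\ell=\log^C(\kappa n_0)$, and set
$$T=\lfloor\kappa/\ell^2\rfloor,\qquad K=\Big\lfloor\sqrt{n_0/(6\ell^3)}\Big\rfloor,\qquad a=\frac{3\epsilon}{\Lambda T},\qquad\lambda^2=\frac{a\ell}L.$$
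Replace each sample function of Proposition 1(ii) by $a\,f(x/\lambda,z)$.

The new risk is $L$-smooth, has PL constant $L/(\ell^2T)\ge\mu$, and has initial gap at most $9\epsilon$. Its gradient variance is at most $aL\ell K^2\le6\epsilon\mu\ell^3K^2\le\sigma^2$. On some such instance, a learner with at most $TK^2/10^5$ samples has excess risk at least $3\epsilon/2$ with probability at least $0.9$. Finally, $TK^2=\Omega(\kappa n_0/\ell^5)$. ∎

*Proof of Corollary 1.* Use the instances of Theorem 2, for which $\inf F=0$. Wherever $F\le9\epsilon$,
$$\tau_F\|\nabla F\|^\alpha\ge\tau_F(2\mu F)^{\alpha/2}=(9\epsilon)^{1-\alpha/2}F^{\alpha/2}\ge F.$$
Substituting the value of $\mu$ into Theorem 2 gives the bound. ∎
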